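# Pairwise imitation stabilises cyclical cooperation under early exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xiao, Chen and Szolnoki found that early exclusion in a repeated public goods game makes cooperators, defectors and excluders dominate one another cyclically. In finite populations they obtained one third defectors under rare mutation and strong selection. We show how far these conclusions can be improved without changing their payoffs or their Fermi imitation rule. In the large-population limit, this rule has a stable limit cycle whenever groups have at least three members and the game is long enough. It also has one at their parameter values, for exclusion in any of the first six rounds. It has none for groups of two. Under an explicit condition on the costs, and with groups of at least three, strong selection draws any given compact set of interior states arbitrarily close to the unstable interior equilibrium. This asymptotically attains a lower bound on peak defection that holds at every selection intensity. Under the same hypotheses, the stationary distribution of a large population concentrates near that equilibrium for vanishing mutation rates that are not exponentially small. For their parameters with immediate exclusion, the limiting defector frequency is about 0.0052 instead of 1/3.

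## 1. Introduction

A group that produces a public good can protect it by expelling members who do not contribute. Expulsion raises the shares of those who remain, so it can spread even among defectors [1]. Later work has compared exclusion with punishment [2] and studied indirect forms of it [3].

Liu et al. [4] introduced repeated interactions, a monitoring cost and a prescribed exclusion round. For early exclusion, they proved that the replicator equation has an unstable interior equilibrium and an attracting heteroclinic cycle on the boundary. They also reported an interior limit cycle, without an existence proof. As we note below, Dulac's criterion rules out such a cycle for the replicator equation. For finite populations they used the Fermi rule, and found frequencies (1/3, 1/3, 1/3) in the limit of rare mutation and strong selection.

The large-population limit of the Fermi rule is a nonlinear imitation dynamics, which differs from the replicator equation [5, 6]. The update rule is known to affect cycles of cooperation [7–9]. The closest analytical work known to us is Rieder's study of imitation dynamics in two-player games, including rock–scissors–paper, by return maps and conserved quantities [10]. For two-strategy games with stable coexistence, Wu et al. [11] showed that the rare-mutation approximation requires exponentially small mutation rates. The exclusion game has no stable equilibrium, so an interior attractor must first be found.

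In this work we find that attractor. Under the Fermi rule the equilibrium still repels and the boundary still attracts. We prove that two limit cycles can nevertheless lie between them, and that this needs groups of at least three. For sufficiently cheap exclusion we then locate the stable cycle under strong selection and derive the consequences for finite populations.

## 2. Model and Methods

We use the payoffs of [4]. Groups of size $N$ play $r=1/(1-w)$ rounds, where $w$ is the continuation probability. Cooperators ($C$) and excluders ($E$) contribute $c$ per round, and defectors ($D$) contribute nothing. Contributions are multiplied by $F\in(1,N)$ and shared among those present. An excluder pays $\sigma>0$ for monitoring and expels the defectors in round $\varsigma\in[1,r]$, at cost $c_E>0$ for each.

Let $p=(x,y,z)$ be the frequencies of $C,D,E$, and put

$$s=x+y,\qquad n=N-2,\qquad B=\frac{Fc(N-1)}{N}(r-\varsigma+1),\qquad \delta=rc\Big(1-\frac FN\Big),$$

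$$A=B-\delta,\qquad \kappa=(N-1)c_E,\qquad \tau=A-\sigma,\qquad a=\tau-\kappa,\qquad W(s)=Bs^n-\kappa .$$

The expected payoffs in [4] have the differences

$$
\begin{aligned}
f&=P_D-P_C=Bs^{n+1}-A,\\
g&=P_E-P_C=yW(s)-\sigma,\\
h&=P_D-P_E=xW(s)+\kappa s-\tau .
\end{aligned}\tag{1}
$$

**Throughout we assume $a>0$**, which is the early-exclusion condition of [4]. The three payoffs then agree at exactly one interior point $p^*$, given by

$$s^*=(A/B)^{1/(n+1)},\qquad y^*=\sigma/W(s^*),\qquad x^*=s^*-y^*,\qquad z^*=1-s^* .$$

By the *reference parameters* we mean those of the main figures of [4]: $N=5$, $F=3$, $c=1$, $c_E=0.4$, $\sigma=0.1$ and $w=0.9$. For these, $a>0$ holds for $\varsigma=1,\dots,8$. The selection intensity used there is $\beta=2$.

**(a) Infinite well-mixed populations.** Let $\psi(v)=\tanh(\beta v/2)$. The mean dynamics $\dot p=\Phi_\beta(p)$ of the Fermi rule is

$$
\dot x=-x[y\psi(f)+z\psi(g)],\qquad
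\dot y=y[x\psi(f)+z\psi(h)],\qquad
\dot z=z[x\psi(g)-y\psi(h)].\tag{2}
$$

Replacing $\psi(v)$ by $v$ gives the replicator equation.

**(b) Finite well-mixed populations.** In a population of size $Z$ with $i_U$ players of strategy $U$, one step changes a $U$ into a $V$ with probability

$$(1-\mu)\frac{i_U}{Z}\frac{i_V}{Z-1}\frac1{1+e^{\beta(f_U-f_V)}}+\mu\frac{i_U}{2Z}.\tag{3}$$

This is the chain of [4]. Here $\mu$ is the mutation rate, and $f_U=P_U+O(1/Z)$ is the payoff under sampling without replacement.

## 3. Results

All proofs are in the Supplementary Material.

**(a) Evolutionary dynamics in infinite well-mixed populations.** We begin with what no selection intensity can achieve.

**Proposition 1.** *For every $\beta>0$, system (2) has the following properties.*

1. *The only interior equilibrium is $p^*$, and it is repelling. The boundary is an asymptotically stable heteroclinic cycle.*
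2. *Every interior solution satisfies $\limsup_{t\to\infty}y(t)\ge y^*$.*
3. *There is no periodic orbit if $N=2$. For any $N$, there is none if $\psi(v)$ is replaced by $v$.*

Thus no interior cycle can attract all nonconstant interior solutions. Stable cycles do exist, however.

**Theorem 1.** *In each of the following cases, system (2) has an asymptotically stable interior limit cycle, surrounded by a second periodic orbit.*

1. *$N\ge3$, the values of $F,c,c_E,\sigma,\varsigma,\beta$ are arbitrary but fixed, and $w$ is sufficiently close to 1.*
2. *The parameters are the reference ones, $1\le\varsigma\le6$, and $\beta\ge2$.*

To say where the cycle lies and what it attracts, let $N\ge3$ and define

$$k_1=\frac{y^*}{x^*},\qquad k_2=\frac{\kappa z^*}{a},\qquad M=\frac{s^*}{n}\Big(\frac{n+1}{x^*}+\frac1{z^*}\Big).$$

We use the cost condition

$$2y^*\le\frac{a}{B-\kappa}\qquad\text{and}\qquad (k_1+k_2)M<1.\tag{S}$$

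With the other parameters fixed, (S) holds if $\sigma$ and $c_E$ are small enough, or if $w$ is close enough to 1. In either limit $y^*,k_1,k_2\to0$, while $M$ and $(B-\kappa)/a$ stay bounded. It also holds for the reference parameters in the whole cyclic regime, as the following rounded values show.

| $\varsigma$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $y^*$ | .0052 | .0059 | .0069 | .0083 | .0103 | .0138 | .0208 | .0431 |
| $a/(B-\kappa)$ | .82 | .80 | .77 | .73 | .68 | .61 | .49 | .27 |
| $(k_1+k_2)M$ | .08 | .09 | .10 | .11 | .14 | .18 | .28 | .73 |

**Theorem 2.** *Assume $N\ge3$ and (S). For every compact set $K$ of interior states and every $\rho>0$, there are $\beta_0$ and $T$ such that*

$$|p(t)-p^*|\le\rho\qquad\text{whenever }\beta\ge\beta_0,\ p(0)\in K,\ t\ge T .$$

*For these $\beta$, an asymptotically stable limit cycle lies within distance $\rho$ of $p^*$.*

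Under these hypotheses, the lower bound in Proposition 1(2) is therefore asymptotically attained as $\beta\to\infty$, even though $p^*$ repels at every finite $\beta$.

**(b) Evolutionary dynamics in finite well-mixed populations.** Let $\pi$ be the stationary distribution of (3) for $\mu>0$.

**Theorem 3.**

1. *Suppose that (2) has an asymptotically stable interior limit cycle and that $\mu=0$. There is $\gamma>0$ such that, for large $Z$, a population starting sufficiently near the cycle retains all three strategies for $e^{\gamma Z}$ steps with probability at least $1-e^{-\gamma Z}$.*
2. *Assume $N\ge3$ and (S), and let $\rho>0$. There are $\beta_0,\gamma>0$ with the following property. If $\beta\ge\beta_0$ is fixed, $\mu=\mu_Z\to0$ and $\mu_Z\ge e^{-\gamma Z}$, then for large $Z$,*
$$\pi\{|p-p^*|>\rho\}\le e^{-\gamma Z}.$$
3. *For every $\beta$ there is $\gamma'$ such that the mean fixation time at $\mu=0$ is at most $e^{\gamma'Z}$ for large $Z$. If $0<\mu\le e^{-\gamma'Z}$, the stationary mass of the three homogeneous states tends to 1.*

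Part 3 shows that the exponential scales in parts 1 and 2 are optimal up to the constants in the exponents.

Part 2 applies, for example, to $\mu=Z^{-b}$ with any $b>0$. Letting $Z\to\infty$ and then $\beta\to\infty$, the mean defector frequency tends to $y^*$. For the reference parameters with $\varsigma=1$ this is about 0.0052, whereas taking $\mu\to0$ first gives 1/3 [4].

## 4. Discussion

The replicator equation and the Fermi dynamics have the same equilibria in this game, with the same stability types, and both have an attracting boundary cycle. Yet only the Fermi dynamics can sustain interior oscillations. Identity (4) below shows why. Its first term can be negative only if the imitation rule is nonlinear and the return $W$ to excluding depends on how many others exclude. The second requirement fails for groups of two.

Our results have several limitations. Condition (S) is sufficient, and we do not claim that it is necessary. We do not determine the exact number of limit cycles. The thresholds for $\beta$ and $Z$ in Theorems 2 and 3 are not explicit, so these theorems make no prediction for the simulations with $Z=100$ in [4]. Theorem 1 does cover the selection intensity used there, for $\varsigma\le6$.

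---

# Supplementary Material

## 1. Evolutionary dynamics in infinite well-mixed populations

We write $x_U$ for the frequency of strategy $U$. All per-capita growth rates in (2) lie in $[-1,1]$.

### 1.1 Equilibria and the heteroclinic cycle

*Proof of Proposition 1.* At an interior state, a best strategy grows strictly unless all payoffs agree. So $p^*$ is the only interior equilibrium. In the coordinates $(\log(y/x),\log(z/s))$, the field agrees to first order at $p^*$ with

$$\psi'(0)\big(f,\ (A-\kappa s)y/s-\sigma\big).$$

Its Jacobian has sign pattern $\begin{pmatrix}0&-\\+&+\end{pmatrix}$. The trace and determinant are positive, so $p^*$ repels.

The edges run $C\to D\to E\to C$. The magnitudes of the contracting and expanding eigenvalues are $(\psi(\sigma),\psi(\delta))$ at $C$, $(\psi(\delta),\psi(a))$ at $D$, and $(\psi(\tau),\psi(\sigma))$ at $E$. A planar heteroclinic cycle of hyperbolic saddles is asymptotically stable if the product of the contraction-to-expansion ratios exceeds 1 (see [6], or Theorem 1 in the supplement of [4]). Here the product is $\psi(\tau)/\psi(a)>1$. This proves part 1.

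An interior solution that accumulates on the boundary follows this cycle, so it has $\limsup y=1$. By the Poincaré–Bendixson theorem, any other interior solution is $p^*$ or tends to a periodic orbit surrounding $p^*$. This proves part 2.

In the $(x,y)$-plane,

$$\frac{\Phi_\beta}{xyz}=\Big(-\frac{\psi(f)}z-\frac{\psi(g)}y,\ \ \frac{\psi(f)}z+\frac{\psi(h)}x\Big).$$

Since $\psi(f)/z$ depends only on $x+y$,

$$
\operatorname{div}\frac{\Phi_\beta}{xyz}
=\frac{\partial_y\psi(h)}x-\frac{\partial_x\psi(g)}y
=W'(s)\,[\psi'(h)-\psi'(g)]+\frac{\kappa\psi'(h)}x .\tag{4}
$$

This is positive if $n=0$ or $\psi(v)=v$. Dulac's criterion gives part 3. ∎

**Lemma 1.** *Suppose an interior solution approaches a periodic orbit $\Gamma$ from outside. Then there is an asymptotically stable limit cycle on or inside $\Gamma$, and another periodic orbit outside $\Gamma$.*

*Proof.* All periodic orbits are nested around $p^*$ and avoid a neighbourhood of it. Only finitely many lie on or inside $\Gamma$. Otherwise they would accumulate on a periodic orbit, whose analytic return map would be the identity. By analyticity, the resulting annulus of periodic orbits would extend inward to $p^*$, which is impossible.

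Between consecutive cycles, all solutions run from one to the other. The innermost cycle attracts from inside, and $\Gamma$ attracts from outside. Hence the innermost cycle that attracts from outside is asymptotically stable.

In backward time, the given solution approaches neither $\Gamma$ nor the stable boundary. Its $\alpha$-limit set is therefore a periodic orbit outside $\Gamma$. ∎

### 1.2 Existence of a limit cycle

We follow one revolution near the boundary and integrate (4) over the region it encloses.

Call $(U,V,X)$ a *cyclic triple* if it is a rotation of $(C,D,E)$. When $x_X\le\varepsilon$, equation (1) bounds $P_V-P_U$ below by

$$\delta-(n+1)B\varepsilon,\qquad a-B\varepsilon,\qquad \sigma-B\varepsilon\qquad\text{for }U=C,D,E\text{ respectively.}\tag{5}$$

Whenever $P_V\ge P_U$, we also have

$$
\begin{aligned}
\frac{d}{dt}\log\frac{x_V}{x_U}&=(1-x_X)\psi(P_V-P_U)+x_X[\psi(P_V-P_X)-\psi(P_U-P_X)]\\
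&\ge(1-x_X)\psi(P_V-P_U).
\end{aligned}\tag{6}
$$

Fix $\varepsilon=e^{-\ell}<1/3$ and rates $v_C,v_D,v_E>0$ such that, for each cyclic triple, this derivative is at least $v_U$ when $x_X\le\varepsilon$.

**Lemma 2.** *Let $(U,V,X)$ be a cyclic triple, and start with $x_U=x_V$ and $x_X=e^{-L}$. Put*

$$L^-=v_U(L-\ell)-\frac{\ell}{v_V},\qquad L^+=\frac{\ell}{v_U}+\frac{L+\ell/v_U}{v_V},$$

*and assume $L^->\ell$. Then the solution first reaches $x_V=x_X$ by time $L^+$. At that time $x_U=e^{-L'}$ with $L^-\le L'\le L^++2$. Strictly between these times, $V$ is the unique most frequent strategy and some frequency is at most $\varepsilon$.*

*Proof.* Let $t_0=\ell/v_U$, and let $t_1$ be the first time at which $x_X=\varepsilon$. Then $t_1\ge L-\ell>t_0$. Up to time $t_1$ we have $x_U\le e^{-v_Ut}x_V$. So on $[t_0,t_1]$ we have $x_U\le\varepsilon$, and $\log(x_X/x_V)$ grows at rate at least $v_V$. In particular $t_1$ is finite.

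On $[t_1,t_1+\ell/v_V]$ we still have $x_U\le e^{-L^-}<\varepsilon$. Thus $\log(x_X/x_V)$, which is at least $-\ell$ at $t_1$, reaches zero in this interval. It is at least $-L-t_0$ at $t_0$, which gives the time bound. Finally, $x_U(0)>1/3$ gives $L'\le L^++2$. The last assertion follows from the same inequalities. ∎

*Proof of Theorem 1.* Start on the transversal $\Sigma=\{x=z,\ y\le\varepsilon\}$ with $y=e^{-L_0}$. Suppose Lemma 2 applies three times in succession, with $U=E,C,D$; we check this below. The solution then returns to $\Sigma$, and the most frequent strategy is successively $C,D,E$.

Close this arc by a segment of $\Sigma$. The resulting Jordan curve winds around the centre of the simplex and lies in $\{\min(x,y,z)\le\varepsilon\}$. The closed region $R$ that it bounds therefore contains $\{x,y,z\ge\varepsilon\}$. Also $R\subset\{x\ge e^{-\Lambda}\}$ whenever $\Lambda$ exceeds the duration of the arc by at least 2.

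By (4), the outward flux of $\Phi_\beta/(xyz)$ through the closing segment is $H-G$, where

$$H=\iint_R\frac{\partial_y\psi(h)}x\,dx\,dy,\qquad G=\iint_R\frac{\partial_x\psi(g)}y\,dx\,dy .$$

If $H<G$, the segment is nondegenerate and the flow crosses it into $R$. Then $R$ is positively invariant, the solution approaches a periodic orbit from outside, and Lemma 1 applies. It remains to prove $H<G$.

Both integrands are nonnegative. For $H$, enlarge the region to $\{x\ge e^{-\Lambda}\}$ and integrate in $y$:

$$
H\le\int_{e^{-\Lambda}}^1\big[1+\psi((B-\kappa)x-a)\big]\frac{dx}x
\le 2\log\frac{B-\kappa}{a}+\frac4{\beta a}+2\Lambda e^{-\beta a}.\tag{7}
$$

For the second inequality, split the integral at $x=a/(B-\kappa)$. Then use $1+\psi(v)\le2\min(1,e^{\beta v})$ and

$$\int_0^m\frac{e^t-1}{t}\,dt=\sum_{j\ge1}\frac{m^j}{j\,j!}\le\frac{2e^m}{m}.$$

For $G$, integrate over $\varepsilon\le x\le1-y-\varepsilon$. For any $\varepsilon\le y_1<y_2\le1-2\varepsilon$ this gives

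$$
G\ge\int_{y_1}^{y_2}\big[\psi(yW(1-\varepsilon)-\sigma)-\psi(yW(y+\varepsilon)-\sigma)\big]\frac{dy}y .\tag{8}
$$

**Case 1: long games.** As $r\to\infty$, the quantities $B,a,\delta$ are all of order $r$. Take $\varepsilon=\sigma/(2B)$. By (5) and (6), all three rates can be taken to be $\psi(\sigma/2)/2$ for large $r$. Lemma 2 applies three times if $L_0$ is a sufficiently large fixed multiple of $\ell$. Then $\Lambda=O(\log r)$, and (7) gives $H=O(1)$.

Take $y_1=4\sigma/B$ and $y_2=\frac12(\sigma/B)^{1/(n+1)}$. On $[y_1,y_2]$, for large $r$, we have $yW(1-\varepsilon)\ge2\sigma$ and $yW(y+\varepsilon)\le B(2y)^{n+1}\le\sigma$. Hence $G\ge\psi(\sigma)\log(y_2/y_1)$, which tends to infinity because $n\ge1$.

**Case 2: reference parameters.** Here $12\le B\le24$, $\delta=4$, $\kappa=1.6$, $a\ge6.3$ and $B-\kappa=a+4.1$. Also $\psi(v)\ge\tanh v$ for $v\ge0$.

Take $\ell=7$, so that $B\varepsilon<0.022$. By (5) and (6) we may use $v_C=v_D=0.9$ and $v_E=0.07$. Starting from $L_0=2500$, Lemma 2 gives the following bounds.

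| Passage | $L^-$ is at least | Duration is at most |
|---|---|---|
| first | 166 | 2989 |
| second | 135 | 3340 |
| third | 15 | 47862 |

Each $L^-$ exceeds $\ell$, and we may take $\Lambda=6\cdot10^4$. By (7),

$$H\le2\log\frac{10.4}{6.3}+\frac4{12.6}+1.2\cdot10^5e^{-12.6}<1.73 .$$

In (8) take $y_1=0.01$ and $y_2=0.4$. Then $W(1-\varepsilon)>10$ and $W(y+\varepsilon)\le24(0.401)^3-1.6<0$. Since $\tanh v\ge0.76\min(v,1)$ for $v\ge0$,

$$
\begin{aligned}
G&\ge\int_{0.01}^{0.4}[\tanh(10y-0.1)+\tanh0.1]\frac{dy}y\\
&\ge0.76\Big(1-0.1\log11+\log\frac4{1.1}\Big)+0.099\log40>1.9 .
\end{aligned}
$$

Thus $H<G$ in both cases. ∎

### 1.3 Strong selection

A *limit solution* is an absolutely continuous solution of (2) in which $\psi(f),\psi(g),\psi(h)$ are replaced by measurable functions $\theta_f,\theta_g,\theta_h$ of time. These take values in $[-1,1]$ and equal the sign of the corresponding payoff difference whenever it is nonzero. This is the imitate-the-better dynamics [6], with arbitrary behaviour at ties. As in [10], we combine conserved quantities with a return map.

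**Lemma 3.** *Assume $N\ge3$ and (S). For each compact interior set $K$ there is $T$ such that every limit solution starting in $K$ equals $p^*$ for all $t\ge T$.*

*Proof.*

**Step 1: monotone quantities.** For $\{U,V,X\}=\{C,D,E\}$ put

$$q_U=\log\frac{x_Vx_X}{x_U}-\log\frac{x_V^*x_X^*}{x_U^*}.$$

Then

$$q_C+q_D=2\log\frac z{z^*},\qquad q_C+q_E=2\log\frac y{y^*},\qquad q_D+q_E=2\log\frac x{x^*}.\tag{9}$$

Write $\theta_{VU}=-\theta_{UV}$ for the function attached to $P_V-P_U$. Differentiation gives

$$\dot q_U=(x_U+x_V)\theta_{VU}+(x_U+x_X)\theta_{XU}+(x_X-x_V)\theta_{VX}.$$

Suppose $X$ is a worst strategy and $P_X<P_U$. If $P_V>P_X$, then $\dot q_U=(x_U+x_V)(\theta_{VU}-1)\le0$. If $P_V=P_X$, then $\dot q_U\le-2x_U$. Reversing all signs gives the second half of the following rule.

> **(M)** $q_U$ is nonincreasing while $U$ strictly beats some strategy. It is nondecreasing while some strategy strictly beats $U$.

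Call $\{z>z^*\}$ the *upper half* and $\{z<z^*\}$ the *lower half*. In the upper half $f<0$, so $q_C$ is nonincreasing and $q_D$ is nondecreasing. In the lower half these directions are reversed.

On the line $z=z^*$ we have $g=-h=W(s^*)(y-y^*)$. Away from $p^*$, solutions therefore cross this line transversally, upward if $y>y^*$ and downward if $y<y^*$. The *level* of a crossing is $|q_C|=|q_D|$.

Consider consecutive upward, downward and upward crossings, with levels $\lambda_0,\lambda_1,\lambda_2$ and with no visit to $p^*$ between them. Put $\varphi(\lambda)=1-e^{-\lambda}$.

On $[s^*,1]$, the curve $h=0$ is $x=\chi(s)$, where $\chi(s)=(\tau-\kappa s)/W(s)$ is decreasing. Condition (S) gives $x^*>\chi(1)\ge2y^*$. In particular $k_1<1/2$.

**Step 2: the upper half-turn.** Let $p_1$ be its last point with $g=0$, and $p_2$ its last point with $h=0$. Since $h(p_1)=f(p_1)<0$ and $h>0$ at the end, $p_2$ comes after $p_1$.

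Put $q=q_C(p_1)$ and $\alpha=\log(y_1/y^*)$. Rule (M) gives $q\le\lambda_0$, $q_E(p_2)\ge q_E(p_1)$ and $q_D(p_2)=\lambda_1$. By (9),

$$\lambda_1\le q-2\alpha+2\log(x_2/x^*).\tag{10}$$

At $p_1$ we have $e^\alpha=W(s^*)/W(s_1)\ge(s^*/s_1)^n$. So $\alpha>0$ and $s_1\ge s^*e^{-\alpha/n}$. Now $e^{-q}$ is the product of the following two numbers, both in $(0,1)$:

$$\frac{x_1y^*}{y_1x^*}=\frac{s_1e^{-\alpha}-y^*}{x^*}\ge1-\frac{(n+1)s^*}{nx^*}\alpha,\qquad \frac{z^*}{z_1}\ge1-\frac{s^*}{nz^*}\alpha .$$

Hence $q>0$ and $\varphi(q)\le M\alpha$.

If $x_2>x^*$, then $x_2-x^*<y^*-y_2$ and $e^{-\lambda_1}<y_2/y^*$. So in all cases $\log(x_2/x^*)\le k_1\varphi(\lambda_1)$. Substituting in (10),

$$\lambda_1-2k_1\varphi(\lambda_1)\le q-\frac2M\varphi(q).$$

The left side is strictly increasing in $\lambda_1\ge0$, and $k_1<1/M$. Thus $\lambda_1\le q$, and consequently

$$\lambda_1\le q-2(1/M-k_1)\varphi(q).\tag{11}$$

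**Step 3: the lower half-turn.** Let $p_3$ and $p_4$ be its last points with $g=0$ and $h=0$ respectively. Again $p_4$ comes later. Rule (M) gives $q_C(p_3)\ge-\lambda_1$, $q_E(p_4)\le q_E(p_3)$ and $q_D(p_4)=-\lambda_2$. By (9),

$$\lambda_2\le\lambda_1+2\log\frac{y_3x^*}{y^*x_4}
=\lambda_1+2\log\frac{W(s_4)\,(\tau-\kappa s^*)}{W(s_3)\,(\tau-\kappa s_4)}.\tag{12}$$

We claim that $s_4\le s_3$. We have $y_3<y^*$, $x_4\ge\chi(1)>y^*$ and $y_4=s_4-\chi(s_4)>y^*$. So both $x_4$ and $y_4$ exceed $y_3$. If $s_4>s_3$, then $x_4y_4>y_3(s_4-y_3)>x_3y_3$ and $z_4<z_3$. This contradicts $q_E(p_4)\le q_E(p_3)$ and proves the claim.

The last logarithm in (12) is therefore at most $\kappa(z^*-z_3)/a$. Since $y_3<y^*$ and $x_3>x^*$, we also have $z_3/z^*\ge e^{q_C(p_3)}\ge e^{-\lambda_1}$. Hence $\lambda_2\le\lambda_1+2k_2\varphi(\lambda_1)$.

Put $\vartheta=1/M-k_1-k_2$, which lies in $(0,1)$ by (S). Together with (11), and because $\lambda-\vartheta\varphi(\lambda)$ is increasing, we obtain

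$$\lambda_1\le\lambda_0,\qquad \lambda_2\le q-2\vartheta\varphi(q)\le\lambda_0-\vartheta\varphi(\lambda_0).\tag{13}$$

**Step 4: bounds within one half.** Suppose a stay in one half begins with all $|q_U|\le m$.

In the upper half, $q_C\le m$. Where $g\ge0$ we have $y\ge y^*$, so $q_E\ge-q_C\ge-m$. Where $g<0$, $q_E$ is nondecreasing. Thus $q_E\ge-m$ throughout, which gives $xy\ge x^*y^*e^{-m}$.

In the lower half, the same reasoning gives $q_C\ge-m$ and $q_E\le m$. Where $h\ge0$ we have $x\ge\chi(1)$, so (9) gives $q_D\ge-m-2\log(x^*/\chi(1))$. Where $h<0$, $q_D$ is constant. So this bound holds throughout. The lower bounds on $q_C$ and $q_D$ bound $z$, $x/y$ and $y/x$ away from zero, and $s\ge s^*$.

In both cases the stay lies in a compact interior set that depends only on $m$.

**Step 5: no solution leaves $p^*$.** Crossings cannot accumulate backward at a departure time, because their levels would tend to zero, contrary to (13). So a departing solution first stays in one half, and Step 4 applies with $m=0$.

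In the upper half, $q_C\le0\le q_E$. By (9), $q_D>0$ and then $x>x^*$. Since $x^*>s^*/2$, we get $xy<x(s^*-x)<x^*y^*$. Hence $q_E<0$, a contradiction.

In the lower half, $q_E\le0\le q_C$, and (9) gives $x<x^*$. Shortly after departure also $x>y^*$. Then $xy>x(s^*-x)>x^*y^*$. Hence $q_E>0$, again a contradiction.

**Step 6: arrival in finite time.** By Step 4 and (13), all solutions from $K$ remain in one compact interior set, on which $s\ge s_0>0$. Since $f=g+h$, the derivative

$$\frac d{dt}\log\frac yx=s\theta_f+z(\theta_g+\theta_h)$$

is at most $-s_0$ in the upper half and at least $s_0$ in the lower half. Every stay therefore ends within a uniformly bounded time, at a crossing or at $p^*$.

A half-turn between levels $\lambda$ and $\lambda'$ lasts at most $(\lambda+\lambda')/s_0$. By (13), the levels decay geometrically, uniformly over $K$. So the durations have a uniformly bounded sum. The solution reaches $p^*$ within that time and stays there by Step 5. ∎

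The next lemma is a standard compactness argument for differential inclusions [12]. Call a path in the simplex a *$\zeta$-solution* on an interval starting at 0 if $|p(t)-p(0)-\int_0^t\Phi_\beta(p)|\le\zeta$ throughout that interval.

**Lemma 4.** *In the setting of Lemma 3, take $T$ to be a positive integer. For each $\rho>0$ there are $\beta_0,\zeta>0$ such that, for $\beta\ge\beta_0$, every $\zeta$-solution on $[0,2T]$ starting in $K$ stays within $\rho$ of $p^*$ on $[T,2T]$.*

*Proof.* Otherwise take counterexamples with $\beta\to\infty$ and $\zeta\to0$. The fields $\Phi_\beta$ are uniformly bounded, so by the Arzelà–Ascoli theorem a subsequence of the paths converges uniformly. Along a further subsequence, $\psi(f),\psi(g),\psi(h)$ converge weak-* in $L^\infty$. Their limits equal the required signs almost everywhere that the limiting payoff differences are nonzero. The limiting path is thus a limit solution from $K$ that differs from $p^*$ somewhere on $[T,2T]$. This contradicts Lemma 3. ∎

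*Proof of Theorem 2.* We may take $\rho$ small and enlarge $K$ to contain the closed $2\rho$-ball about $p^*$. Applying Lemma 4 at times $0,T,2T,\dots$ proves the first assertion. A solution starting in $K$ outside the $\rho$-ball cannot converge to the repeller $p^*$. It therefore approaches, from outside, a periodic orbit in that ball. Lemma 1 gives the stable cycle. ∎

## 2. Evolutionary dynamics in finite well-mixed populations

Let $p_j$ be the state after $j$ steps. By (3), its increments are $O(1/Z)$ and have conditional mean

$$Z^{-1}\big[\Phi_\beta(p_j)+O\big(\mu+(1+\beta)/Z\big)\big].$$

Fix $T$ and $\zeta$. If $\beta$ is fixed and $\mu\to0$, the Azuma–Hoeffding inequality gives, for large $Z$ and every initial state,

$$\Pr\{t\mapsto p_{\lfloor Zt\rfloor}\text{ is not a }\zeta\text{-solution on }[0,2T]\}\le e^{-5\gamma Z}.\tag{14}$$

Here $\gamma>0$ depends on $T$ and $\zeta$, but **not on $\beta$**. For fixed $\beta$, Gronwall's inequality also shows that $\zeta$-solutions are uniformly close to solutions of (2) when $\zeta$ is small.

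### 2.1 No mutation and very rare mutation

*Proof of Theorem 3(1).* We use the usual exit-time argument [13]. Choose a compact neighbourhood of the cycle inside its basin, and an integer time after which the flow maps this neighbourhood into its interior. By (14), for suitable $\zeta$ and $\gamma$, the chain returns to the neighbourhood after each such block except with probability $e^{-5\gamma Z}$. Take a union bound over $\lceil e^{\gamma Z}\rceil$ blocks. This proves the claim, since an extinct strategy cannot return when $\mu=0$. ∎

*Proof of Theorem 3(3).* Let $\mu\le1/2$, and choose a most frequent strategy. When $j$ players use other strategies, the next step converts one of them to it with probability at least $b\,j/Z$, where $b\in(0,1)$ does not depend on $Z$. So from any state, the chain is homogeneous after $Z$ steps with probability at least

$$2^{-Z}b^Z\,Z!/Z^Z\ge(b/2e)^Z .$$

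At $\mu=0$, the mean fixation time is therefore at most $Z(2e/b)^Z$. A homogeneous state is left within $Z$ steps with probability at most $\mu Z$. By stationarity, the nonhomogeneous states have mass at most $\mu Z(2e/b)^Z$. Take $\gamma'>\log(2e/b)$. ∎

### 2.2 Mutation rates that are not exponentially small

*Proof of Theorem 3(2).* Take $\rho$ small, and let $\mathcal B$ be the closed $\rho$-ball about $p^*$. Apply Lemma 4 with $K=\mathcal B$, and let $\gamma$ be given by (14). Split time into blocks of between $TZ$ and $2TZ$ steps. For every fixed $J$ and large $Z$, this gives

$$\Pr\{p_j\notin\mathcal B\mid p_0\in\mathcal B\}\le Je^{-5\gamma Z}\qquad(TZ\le j\le JZ).\tag{15}$$

We show that entering $\mathcal B$ from any state is exponentially more likely than this.

By (5), choose $d\in(0,1/10)$ such that $P_V-P_U\ge d$ whenever $(U,V,X)$ is a cyclic triple and $x_X\le3d$. For large $\beta$, the derivative in (6) is then at least $1/2$.

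Let $0<\eta\le d/2$. From a state with $x_X\le3d$ and $x_U\ge2d$, a *push of $V$* consists of $\lceil\eta Z\rceil$ consecutive conversions of a $U$ into a $V$. Use mutation for the first conversion and imitation for the others. Each imitation copies a better strategy, so its Fermi factor is at least $1/2$. A push therefore has probability at least

$$\frac{\mu d}{2}\prod_{j=1}^{\lceil\eta Z\rceil-1}\frac{dj}{4Z}
=\mu\exp\Big[-\Big(\eta\log\frac{4e}{d\eta}+o(1)\Big)Z\Big].$$

Fix $\eta$, independently of $\beta$, so that this is at least $\mu e^{-\gamma Z/3}$ for large $Z$. Put

$$T'=2\log\frac1{\eta d},\qquad \eta'=\tfrac12\eta e^{-T'},\qquad K'=\{x,y,z\ge\eta'\}.$$

Consider a state outside $K'$.

**Case 1: some cyclic triple has $x_X<\eta'$ and $x_U\ge3d$.** Push $V$, so that $x_V\ge\eta$ and $x_U>2d$. Along the solution of (2) from this state, up to time $T'$, we have $x_X\le\eta/2$ and $x_U\le e^{-t/2}/\eta$. So $x_U=2d$ at some time before $T'$. For large $Z$, with probability at least $1/2$, the chain has $d\le x_U\le3d$ and $x_V\ge1/2$ at the corresponding step. A push of $X$, using the triple $(V,X,U)$, then lands in $K'$.

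**Case 2: there is no such triple.** Choose a cyclic triple with $x_X<\eta'$. Then $x_U<3d$, so $x_V>1/2$. Since $(V,X,U)$ does not fall under Case 1, we have $x_U\ge\eta'$. A single push of $X$ lands in $K'$.

Thus from any state, the chain reaches $K'$ in $O(Z)$ steps with probability at least $\frac12\mu^2e^{-2\gamma Z/3}$.

The set $K'$ does not depend on $\beta$. Increase $\beta_0$ so that Lemma 4 also applies to $K'$. From $K'$, the chain then reaches $\mathcal B$ in $O(Z)$ further steps with probability at least $1/2$. By (15) and the strong Markov property, there is a fixed integer $J\ge T$ such that, from every state and for large $Z$,

$$\Pr\{p_{JZ}\in\mathcal B\}\ge\tfrac18\mu^2e^{-2\gamma Z/3}\ge e^{-3\gamma Z}.$$

Under $\pi$, the $JZ$-step probability flows into and out of $\mathcal B$ are equal. Hence $\pi(\mathcal B^c)\,e^{-3\gamma Z}\le Je^{-5\gamma Z}$, and $\pi(\mathcal B^c)\le e^{-\gamma Z}$ for large $Z$. ∎
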